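\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\dir}{dir}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\cosupp}{cosupp}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\C}{\mathcal C}
\newcommand{\Ll}{\mathcal L}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Inscribed Polytopes and the Solution Sets of\\ Nonconvex Sparse Analysis Regularization}
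\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which sets arise as the set of global minimizers of least squares with an analysis $\ell^\alpha$ penalty, $0<\alpha<1$.
For injective sensing operators they are, up to affine isomorphism, exactly the vertex sets of polytopes inscribed in a sphere. Without injectivity the sphere becomes a cylinder.
Every inscribed polytope is produced by denoising with a suitable dictionary, and also by weighted total variation on a planar graph with a suitable sensing operator.
We then show that a class of graphs produces all inscribed polytopes if and only if it has unbounded treewidth: with treewidth $k$, at most $3(k+1)^4$ solutions are coplanar.
For non-redundant dictionaries, which include bridge regression and one-dimensional total variation, the largest possible number of coplanar solutions is exactly six.
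\end{abstract}

\section{Introduction}

We consider the nonconvex form of sparse analysis regularization,
\begin{equation}\label{eq:pb}
\min_{x\in\R^n}\ \Ll(x)=\frac12\|y-\Phi x\|^2+\lambda\|D^*x\|_\alpha^\alpha,\qquad 0<\alpha<1,
\end{equation}
with data $y\in\R^q$, a sensing operator $\Phi\colon\R^n\to\R^q$, a dictionary $D\colon\R^p\to\R^n$ and $\lambda>0$.
This is bridge regression when $D=\Id$, and nonconvex total variation when $D^*$ is a discrete gradient. We write $X$ for the set of global minimizers and call its elements solutions.

For $\alpha=1$, all solutions have the same fit $\Phi x$. Dupuis and Vaiter~\cite{DV} described $X$ as an affine section of a face of the analysis $\ell^1$-ball, and proved that every such section occurs. Every polytope is a section of a simplex, so the Lasso alone produces all polytopes.
They mention the case $\alpha<1$ as a direction for research. In that case the fit need not be unique, and several solutions may coexist even when $\Phi=\Id$. We ask the analogue of their realization question:
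\begin{quote}
\emph{Which configurations of points can be the solution set of~\eqref{eq:pb}, and which dictionaries are rich enough to produce all of them?}
\end{quote}

For example, take $\alpha=\frac12$, $\lambda=1$, $D=\Phi=\Id$ and $y=(\frac32,\dots,\frac32)$. The identity
\[
\tfrac12(\tfrac32-u^2)^2+u=\tfrac98+\tfrac12u(u-1)^2(u+2)
\]
shows that $X=\{0,1\}^n$. These points lie on a sphere centered at $y/3$. We will see that such a sphere always exists, and that up to affine isomorphism it is the only constraint on the finite set $X$.

\subsection{Previous works}

\paragraph{Convex solution sets}
Besides~\cite{DV}, the polyhedral geometry of sparse regularization is studied in~\cite{EDA}. Yang, Yao and Zhang~\cite{YYZ} write a solution set as a union of fibers over the optimal fits. Their decomposition does not need convexity, but their geometric description does. Ma and Sun~\cite{MS} prescribe the dimensions of the solution sets of linearly perturbed convex programs.

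\paragraph{Minimizers of nonconvex problems}
Lower bounds on the nonzero coefficients of minimizers are given in~\cite{Nik05,CXY}, and generic uniqueness results in~\cite{Nik13,Cox}.
The closest structural result is due to Hu, Li, Meng and Yang~\cite[Corollary~3.3]{HLMY}, who completed an argument of~\cite{CXY}: for $D=\Id$, each sign pattern carries at most one local minimizer. Our finiteness proof adapts theirs.
Our sphere comes from Euler's identity, which Huang and Yan~\cite[Section~3.1]{HY} apply to proximal maps of one-homogeneous penalties.
We know of no earlier description of the sets that occur as solution sets of~\eqref{eq:pb}.

\paragraph{Inscribed polytopes}
Steinitz~\cite{St} found $3$-polytopes that have no realization with all vertices on a sphere. Rivin~\cite{Ri} characterized those that have one.

\paragraph{Potentials, frameworks and fewnomials}
Our proofs borrow several ideas. We use the equilibrium measures of Bj\"orck~\cite{Bj} and the quadratic penalization of augmented Lagrangian methods. From rigidity theory we take the duality between positive stresses and expansive motions, and the subdivision of a framework at its crossings~\cite{RW,CDR}. We count zeros with Wronskians as in~\cite{KPT}.

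\subsection{Contributions}

\paragraph{Characterization of the solution sets}
The necessary condition is short to prove (Section~\ref{sec:nec}). Our main results are its converses (Section~\ref{sec:conv}).
\begin{itemize}
\item The set $X$ is finite modulo $\Ker\Phi\cap\Ker D^*$, and $\Phi X$ lies on a sphere centered at $\frac{1-\alpha}{2-\alpha}y$ (Theorem~\ref{thm:sphere}).
\item Every finite subset of a sphere of $\R^m$ is congruent to the solution set of a denoising problem in $\R^{m+1}$ (Theorem~\ref{thm:denoise}).
\item Every configuration allowed by the first item, with or without injectivity of $\Phi$, is produced by weighted total variation on a planar graph (Theorem~\ref{thm:planar}).
\end{itemize}

\paragraph{The role of the dictionary}
In contrast with the convex case, the identity dictionary is far from universal (Section~\ref{sec:limits}).
\begin{itemize}
\item If the atoms are linearly independent, at most six solutions are coplanar. This is attained for every $\alpha$ and every such dictionary with at least six atoms (Theorem~\ref{thm:six}).
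\item For injective $\Phi$, a class of graphs produces all inscribed polytopes if and only if its treewidth is unbounded (Theorem~\ref{thm:tw} and Corollary~\ref{cor:dicho}).
\end{itemize}

\subsection{Notations}

The exponent $\alpha\in(0,1)$ is fixed, and all constants may depend on it. Dividing $\Ll$ by $\lambda$ only rescales $\Phi$ and $y$, so we take $\lambda=1$.

\paragraph{Vectors and operators}
The Euclidean norm is $\|\cdot\|$, and $\cosupp(u)=\{i:u_i=0\}$. The columns $d_1,\dots,d_p$ of $D$ are its atoms, and $D_J$ is the submatrix of the columns indexed by $J$. The direction of an affine subspace $\A$ is $\dir(\A)$. Spheres and ellipsoids are hypersurfaces.

\paragraph{The penalty}
We set
\[
R(x)=\|D^*x\|_\alpha^\alpha=\sum_{i}|\ip{d_i}{x}|^\alpha,\qquad
\psi(s)=\alpha\sign(s)|s|^{\alpha-1}\ \ (s\neq0),\qquad \psi(0)=0 .
\]
A function $P$ is $\delta$-H\"older if $|P(z)-P(z')|\le\delta\|z-z'\|^\alpha$ for all $z,z'$.

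\subsection{Examples of dictionaries}

\begin{itemize}
\item A dictionary is \emph{non-redundant} if its atoms are linearly independent. Examples are the identity, orthonormal wavelet bases and one-dimensional finite differences.
\item A finite graph $G$ with edge weights $w_{uv}\ge0$ gives the \emph{weighted total variation}
\[
R(x)=\sum_{uv\in E(G)}w_{uv}|x_u-x_v|^\alpha .
\]
Weights are allowed to vanish. The square grid gives the weighted anisotropic total variation of images.
\end{itemize}

\section{The solution set and its sphere}\label{sec:nec}

We first record the optimality condition used throughout. We then derive the necessary condition and put it in coordinates.

\begin{definition}
Let $f$ be a quadratic polynomial on $\R^n$. A point $x$ with $J=\cosupp(D^*x)$ is \emph{stationary} for $f+R$ if
\begin{equation}\label{eq:stat}
\ip{\nabla f(x)}{h}+\sum_i\psi(\ip{d_i}{x})\ip{d_i}{h}=0\qquad\text{for all }h\in\Ker D_J^* .
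\end{equation}
\end{definition}

The left-hand side is the derivative of $f+R$ along $h$, so every minimizer is stationary. The choice $h=x$ is always allowed, and gives Euler's identity
\begin{equation}\label{eq:euler}
\ip{\nabla f(x)}{x}+\alpha R(x)=0 .
\end{equation}

\begin{theorem}\label{thm:sphere}
Let $K=\Ker\Phi\cap\Ker D^*$.
\begin{enumerate}[(i)]
\item The set $X$ is a nonempty finite union of cosets of $K$. Two solutions with the same vector $\sign(D^*x)$ lie in the same coset.
\item Every $x\in X$ satisfies
\[
\Big\|\Phi x-\frac{1-\alpha}{2-\alpha}\,y\Big\|^2=\frac{\|y\|^2}{(2-\alpha)^2}-\frac{2\alpha}{2-\alpha}\min\Ll .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The function $\Ll$ is continuous, invariant under $K$ and coercive on $K^\perp$, so $X\ne\emptyset$.
Let $x$ and $x+h$ be solutions with the same sign vector. Then $\varphi(t)=\Ll(x+th)$ is smooth near $[0,1]$, and
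\[
\varphi^{(4)}(t)=\alpha(\alpha-1)(\alpha-2)(\alpha-3)\sum_{\ip{d_i}{x}\neq0}|\ip{d_i}{x+th}|^{\alpha-4}\ip{d_i}{h}^4\le0 .
\]
So $\varphi''$ is concave. It is nonnegative at $0$ and $1$, hence on $[0,1]$, and its integral is $\varphi'(1)-\varphi'(0)=0$. Thus $\varphi''=0$. From $\varphi^{(4)}=0$ we get $D^*h=0$, and then $\|\Phi h\|^2=\varphi''=0$.

(ii) With $u=\Phi x$, identity~\eqref{eq:euler} reads $\alpha R(x)=\ip{y}{u}-\|u\|^2$. Therefore
\[
\|y\|^2-2\min\Ll=\frac{2-\alpha}{\alpha}\|u\|^2-\frac{2(1-\alpha)}{\alpha}\ip{y}{u},
\]
and it remains to complete the square.
\end{proof}

\begin{definition}
Let $0\le r\le m$ and $\pi_rz=(z_1,\dots,z_r)$ for $z\in\R^m$. A nonempty finite set $Z\subset\R^m$ is \emph{$r$-spherical} if $\|\pi_rz\|$ is constant on $Z$.
Problem~\eqref{eq:pb} \emph{realizes} $(Z,r)$ if there are an injective affine map $\hat x\colon\R^m\to\R^n$ and $\eps>0$ such that
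\[
X=\hat x(Z)\qquad\text{and}\qquad\|\Phi\hat x(z)-\Phi\hat x(z')\|^2=\eps\|\pi_r(z-z')\|^2\quad\text{for all }z,z'\in\R^m .
\]
\end{definition}

For $r=m$ the set lies on a sphere, and for $r=0$ it is arbitrary.

\begin{corollary}\label{cor:nec}
If $\Ker\Phi\cap\Ker D^*=\{0\}$, then~\eqref{eq:pb} realizes $(Z,r)$ for some $r$-spherical set $Z$. If $\Phi$ is injective, then $X$ is the vertex set of a polytope inscribed in an ellipsoid.
\end{corollary}

\begin{proof}
On the affine hull of $X$, choose affine coordinates $z\in\R^m$ in which the left-hand side of Theorem~\ref{thm:sphere}(ii) equals $\|\pi_rz\|^2$ plus a constant. If $\Phi$ is injective, then $r=m$.
\end{proof}

\section{Arbitrary inscribed polytopes as solution sets}\label{sec:conv}

We now prove the converse of Corollary~\ref{cor:nec}. Section~\ref{sec:pot} builds a penalty whose minimizers on an affine subspace are prescribed. Section~\ref{sec:slice} shows that these become the global solutions, provided that they are stationary in the whole space. For a free dictionary this last condition is immediate (Section~\ref{sec:den}). For a graph it requires all forces to balance at every vertex and at every solution simultaneously, which we arrange in Sections~\ref{sec:fields} and~\ref{sec:planar}.

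\subsection{Preliminary results on equilibrium potentials}\label{sec:pot}

\begin{lemma}\label{lem:eq}
Let $T\subset\R$ be finite and nonempty. There are weights $\omega_t>0$ and constants $c$ and $\kappa>0$ such that $P_T(s)=\sum_{t\in T}\omega_t|s-t|^\alpha$ equals $c$ on $T$ and satisfies $P_T(s)\ge c+\kappa\dist(s,T)^\alpha$ on $\R$.
\end{lemma}

\begin{proof}
Let $\omega$ maximize $\sum_{t,t'}\omega_t\omega_{t'}|t-t'|^\alpha$ over the probability simplex, with maximum $c$ and support $S$. Optimality gives $P_T\le c$ on $T$, with equality on $S$.
The function $P_T$ is strictly concave between consecutive points of $S$, strictly increasing to the right of $S$, and strictly decreasing to its left. So $P_T>c$ outside $S$, which forces $S=T$.
The ratio $(P_T-c)/\dist(\cdot,T)^\alpha$ is positive and continuous outside $T$. It tends to $\omega_t$ at $t\in T$ and to $1$ at infinity, so its infimum is positive.
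\end{proof}

\begin{lemma}\label{lem:neg}
Let $T\subset\R$ be finite and nonempty. There is a constant $C$ with the following property. If $\beta\in\R^T$ and $\tau\ge0$ satisfy $\sum_t\beta_t=0$ and
\[
U_\beta(s):=\sum_{t\in T}\beta_t|s-t|^\alpha\ge-\tau(1+s^2)^{\alpha/2}\qquad\text{for all }s\in\R,
\]
then $\|\beta\|\le C\tau$.
\end{lemma}

\begin{proof}
By homogeneity and compactness, it is enough to treat $\tau=0$. Given $s$, let $\omega'$ be the weights of Lemma~\ref{lem:eq} for $T'=T\cup\{s\}$. Then
\[
\sum_{t'\in T'}\omega'_{t'}U_\beta(t')=\sum_{t\in T}\beta_tP_{T'}(t)=0 .
\]
All terms on the left are nonnegative, so $U_\beta(s)=0$. Hence $U_\beta$ vanishes identically. It is not differentiable at a point $t$ with $\beta_t\neq0$, so $\beta=0$.
\end{proof}

Let now $Z\subset\R^m$ be finite and nonempty, with $m\ge1$. Let $u_1,\dots,u_m$ be the canonical basis and $T_j=\{\ip{u_j}{z}:z\in Z\}$. Choose a unit vector $u_0$ such that $\ip{u_0}{\cdot}$ is injective on $T_1\times\dots\times T_m$, and define $T_0$ in the same way. Set
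\[
P_Z(z)=\sum_{j=0}^mP_{T_j}(\ip{u_j}{z}).
\]

\begin{lemma}\label{lem:PZ}
The function $P_Z$ takes a constant value $c$ on $Z$, and $P_Z\ge c+\kappa\dist(\cdot,Z)^\alpha$ for some $\kappa>0$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:eq}, it suffices to bound $\sum_j\dist(\ip{u_j}{z},T_j)^\alpha$ from below. By the choice of $u_0$, this sum vanishes only on $Z$. The terms with $j\ge1$ dominate a multiple of $\dist(z,Z)^\alpha$ both near $Z$ and near infinity. Compactness handles the remaining points.
\end{proof}

\subsection{From an affine subspace to the whole space}\label{sec:slice}

In this subsection $B$ is a matrix with $n$ columns, $b\in\R^n$, and
\[
F(x)=\tfrac12\|Bx\|^2-\ip{b}{x}+R(x).
\]
Condition~\eqref{eq:HJ} below has the same form as the test for extreme points in~\cite{DV}.

\begin{lemma}\label{lem:slice}
Let $\A$ be an affine subspace with $b\perp\dir(\A)$, and let $\Pi$ be the orthogonal projection onto $\dir(\A)^\perp$. Assume that the set $Y$ of minimizers of $F$ over $\A$ is finite and nonempty. Assume also that every $\bar x\in Y$ is stationary for $F$ and satisfies
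\begin{equation}\label{eq:HJ}
\dir(\A)\cap\Ker D_J^*=\{0\},\qquad J=\cosupp(D^*\bar x).
\end{equation}
Then, for $\mu$ large enough and any $\bar x\in Y$, the solution set of~\eqref{eq:pb} with
\[
\Phi x=(Bx,\ \mu\Pi x),\qquad y=(0,\ \mu\Pi\bar x+b/\mu)
\]
is $Y$.
\end{lemma}

\begin{proof}
Up to an additive constant, $\Ll$ equals $F_\mu=F+\frac{\mu^2}{2}\dist(\cdot,\A)^2$.
Fix $\bar x\in Y$. The function $F-\|D_J^*\cdot\|_\alpha^\alpha$ is smooth near $\bar x$, and by stationarity its gradient at $\bar x$ lies in the range of $D_J$. Hence, for small $h$,
\[
F(\bar x+h)-F(\bar x)\ge\|D_J^*h\|^\alpha-C\|D_J^*h\|-C\|h\|^2 .
\]
By~\eqref{eq:HJ}, $\|h\|^2\le C'(\|D_J^*h\|^2+\|\Pi h\|^2)$. As $\alpha<1$, there are $\rho>0$ and $\mu_0>0$, which we may take common to all points of $Y$, such that
\[
F_\mu(\bar x+h)-F(\bar x)\ge\tfrac12\|D_J^*h\|^\alpha+\|\Pi h\|^2>0\qquad\text{for }0<\|h\|<\rho,\ \mu\ge\mu_0 .
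\]
By~\eqref{eq:HJ} again, $\Ker\Phi\cap\Ker D^*=\{0\}$, so $F_{\mu_0}$ is coercive. The set of points $x$ with $F_{\mu_0}(x)\le F(\bar x)$ and $\dist(x,Y)\ge\rho$ is therefore compact. It does not meet $\A$, so $F_\mu>F(\bar x)$ on this set when $\mu$ is large.
\end{proof}

\begin{proposition}\label{prop:crit}
Let $Z\subset\R^m$ be $r$-spherical. There is $\delta>0$ with the following property. Suppose that $D$, $B$, $b$, a number $\eps\in(0,\delta]$ and an injective affine map $\hat x\colon\R^m\to\R^n$ satisfy:
\begin{enumerate}[(a)]
\item $R\circ\hat x-P_Z$ is $\delta$-H\"older;
\item $B\hat x(z)=\sqrt\eps\,\pi_rz$, and $\ip{b}{\hat x(z)}$ does not depend on $z$;
\item $\hat x(z)$ is stationary for $F$ for every $z\in Z$.
\end{enumerate}
Then the problem given by Lemma~\ref{lem:slice} with $\A=\hat x(\R^m)$ realizes $(Z,r)$. If $r=m$, its operator $\Phi$ is injective.
\end{proposition}

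\begin{proof}
For $z\in Z$, identity~\eqref{eq:euler} gives $\alpha R(\hat x(z))=\ip{b}{\hat x(z)}-\eps\|\pi_rz\|^2$. Since $Z$ is $r$-spherical, $F\circ\hat x$ is constant on $Z$.

Let $z\in\R^m$, let $\bar z$ be a nearest point of $Z$, and put $\Delta=\|z-\bar z\|$ and $M=\|\pi_r\bar z\|$. Then
\[
\|\pi_rz\|^2-M^2\ge-\min(2M\Delta,M^2)\ge-C\Delta^\alpha,
\]
where $C$ depends only on $Z$. By (a), (b) and Lemma~\ref{lem:PZ},
\[
F(\hat x(z))-F(\hat x(\bar z))\ge(\kappa-\delta-C\delta)\Delta^\alpha\ge\tfrac\kappa2\Delta^\alpha
\]
when $\delta$ is small. So the minimizers of $F$ over $\A$ are the points of $\hat x(Z)$.
This growth also shows that $F$ is not differentiable at these points along any nonzero vector of $\dir(\A)$, which gives~\eqref{eq:HJ}. Lemma~\ref{lem:slice} applies, and the assertions on $\Phi$ follow from (b).
\end{proof}

\subsection{Denoising}\label{sec:den}

\begin{theorem}\label{thm:denoise}
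Let $Z$ be a nonempty finite subset of a sphere of $\R^m$ centered at the origin. There is a problem~\eqref{eq:pb} on $\R^{m+1}$, with $\Phi=\Id$ and at most $(m+1)|Z|$ atoms, whose solution set is $\{\theta\}\times Z$ for some $\theta>0$.
\end{theorem}

\begin{proof}
Write $x=(x_0,z)$ and $\hat x(z)=(1,z)$. For $0\le j\le m$ and $t\in T_j$, take the atom $\omega_t^{1/\alpha}(-t,u_j)$, with the weights of $P_{T_j}$. Then $R\circ\hat x=P_Z$.
Let $Bx=\sqrt\eps z$ with $\eps$ small, and let $b=(\beta,0)$, where $\beta$ is the constant value of $\eps\|z\|^2+\alpha P_Z(z)$ on $Z$.

For $z\in Z$, the atoms orthogonal to $\hat x(z)$ include multiples of $(-z_j,u_j)$ for $1\le j\le m$. Hence $\Ker D_J^*=\R\hat x(z)$, and stationarity reduces to~\eqref{eq:euler}, which holds by the choice of $\beta$.
By Proposition~\ref{prop:crit}, $\{1\}\times Z$ is the set of minimizers of $\frac12(\mu x_0-y_0)^2+\frac\eps2\|z\|^2+R(x_0,z)$ for suitable $\mu$ and $y_0$. Divide this function by $\eps$ and use $\mu x_0/\sqrt\eps$ as first coordinate.
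\end{proof}

\begin{remark}
By Corollary~\ref{cor:nec} and Theorem~\ref{thm:denoise}, the combinatorial types of the convex hull of $X$, for injective $\Phi$, are exactly the inscribable ones. They do not depend on $\alpha$. For instance, the polytope obtained by stacking a flat pyramid on each facet of a tetrahedron never occurs~\cite{St}, and Rivin's theorem~\cite{Ri} decides which $3$-polytopes do.
\end{remark}

\subsection{Expansive fields}\label{sec:fields}

Fix $T=\{t_1,\dots,t_N\}\subset\R$, and let $\omega_1,\dots,\omega_N$ be the weights of $P_T$. We identify $a=(a_0,a_1)\in\R^2$ with the affine function $a(s)=a_0+a_1s$, and we set
\[
\one=(1,0),\qquad\iota=(0,1),\qquad e_j=(-t_j,1).
\]
Two distinct points of $\R^2$ take the same value at no more than one $t_k$. A pair $\{a,a'\}$ is \emph{generic} if $a(t_k)\neq a'(t_k)$ for all $k$.

The vertices of our graph will be points of $\R^2$, and the $k$th solution will give the value $a(t_k)$ to the vertex $a$. To test stationarity at all $N$ solutions at once, we use \emph{fields} $\nu\colon A\to\R^N$ defined on sets $A\subset\R^2$. An edge $\{a,a'\}$ contributes the linear form
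\[
\Lambda_{aa'}(\nu)=\sum_{k=1}^N\psi\big(a'(t_k)-a(t_k)\big)\big(\nu_k(a')-\nu_k(a)\big).
\]

\begin{definition}
Let $0\in A$ and $\tau\ge0$. A field $\nu$ on $A$ is
\begin{itemize}
\item \emph{admissible} if $\nu(0)=0$ and, for some $\gamma\in\R$, $\sum_k\nu_k(a)=\gamma a_1$ for all $a\in A$;
\item \emph{$\tau$-expansive} if $\Lambda_{aa'}(\nu)\ge-\tau\|a-a'\|^\alpha$ for all generic pairs in $A$.
\end{itemize}
\end{definition}

Such fields are the dual obstructions to balancing. The next two lemmas show that they are very rigid, because $\psi$ is unbounded near $0$.
Let $\Omega$ be the closed disc with center $0$ and radius $\rho\ge2+2\max_j|t_j|$. Let $A^1\subset A^2\subset\cdots$ be finite subsets of $\Omega$ that contain $0,\iota,e_1,\dots,e_N$ and have a dense union.

\begin{lemma}\label{lem:compact}
Let $\nu^l$ be an admissible $\tau_l$-expansive field on $A^l$, with $|\nu^l_k|\le1$ for all $k$ and $\tau_l\to\tau<\infty$. Along a subsequence, $\max_{A^l}\|\nu^l-\nu\|\to0$, where $\nu$ is a continuous admissible $\tau$-expansive field on $\Omega$. In the interior of $\Omega$, $\nu_k(a)$ depends only on $a(t_k)$.
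\end{lemma}

\begin{proof}
All points with superscript $l$ belong to $A^l$. The constants $\gamma_l=\sum_k\nu^l_k(\iota)$ are bounded.

\emph{Step 1.} Let $c$ be interior to $\Omega$. For small $\eta>0$, choose $c^l_\pm\to c\pm\eta\one$. Suppose that $a^l\to a$, where $a\neq c$ and $a(t_k)=c(t_k)$. We claim that, for $l$ large,
\begin{equation}\label{eq:sandwich}
\nu^l_k(c^l_-)-C\eta^{1-\alpha}\le\nu^l_k(a^l)\le\nu^l_k(c^l_+)+C\eta^{1-\alpha},
\end{equation}
where $C$ depends on $a$ and $c$ but not on $\eta$.
For $j\ne k$ we have $a(t_j)\neq c(t_j)$, so the $j$th term of $\Lambda_{a^lc^l_\pm}(\nu^l)$ is bounded independently of $\eta$. The pair $\{a^l,c^l_\pm\}$ is generic for large $l$, so expansiveness bounds the $k$th term from below by a constant. In that term, the factor $\psi$ has sign $\pm$ and modulus at least $\alpha(2\eta)^{\alpha-1}$. This proves~\eqref{eq:sandwich}.

\emph{Step 2.} Since $c$ is interior, a point $a$ as in Step 1 exists for every index. So, for $l$ large, each of the $N$ numbers $\nu^l_j(c^l_+)-\nu^l_j(c^l_-)$ is at least $-C\eta^{1-\alpha}$, after enlarging $C$. By admissibility their sum tends to $0$, because $c+\eta\one$ and $c-\eta\one$ have the same slope. Hence each of them has upper limit at most $NC\eta^{1-\alpha}$.

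Now let $a^l\to a$ and $\tilde a^l\to\tilde a$, where $a$ and $\tilde a$ lie on a line $\{c:c(t_k)=s\}$ that meets the interior of $\Omega$. Apply~\eqref{eq:sandwich} to both sequences, with an interior point $c\neq a,\tilde a$ of this line. Letting $l\to\infty$ and then $\eta\to0$, we obtain
\begin{equation}\label{eq:chord}
\nu^l_k(a^l)-\nu^l_k(\tilde a^l)\to0 .
\end{equation}

\emph{Step 3.} Take $a=\tilde a\in\Omega$. The $N$ lines $\{c:c(t_k)=a(t_k)\}$ have distinct directions, so at most one of them misses the interior of the disc. Thus~\eqref{eq:chord} holds for all $k$ but at most one, and admissibility gives it for the last index.
The same is true along any subsequence. By compactness of $\Omega$, for every $\zeta>0$ there is $\zeta'>0$ such that, for $l$ large, $\nu^l$ varies by at most $\zeta$ between points of $A^l$ at distance at most $\zeta'$.
The diagonal argument of the Arzel\`a--Ascoli theorem now gives a continuous limit $\nu$. It is admissible, and it is $\tau$-expansive because generic pairs form an open set. The last assertion follows from~\eqref{eq:chord}.
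\end{proof}

\begin{lemma}\label{lem:rigid}
Let $\nu$ be as in the conclusion of Lemma~\ref{lem:compact}. Then $\nu_k(a)=h_k(a(t_k))$ for polynomials $h_k$ such that $h_k(0)=0$, $\sum_kh_k'(0)=0$, and
\[
|h_k'|\le C_T\tau,\qquad|h_k''|\le C_T\tau/\rho\qquad\text{on }[-\rho,\rho].
\]
The constant $C_T$ depends only on $T$ and $\alpha$.
\end{lemma}

\begin{proof}
In the interior of $\Omega$ we have $\nu_k(a)=h_k(a(t_k))$ with $h_k$ continuous, $h_k(0)=0$, and
\[
\sum_jh_j(a(t_j))=\gamma a_1 .
\]
We use the classical argument for sums of ridge functions. Differentiate this identity, in the sense of distributions, along $\one$ and along each $e_j$ with $j\neq k$. The derivative along $\one$ removes the right-hand side, and the one along $e_j$ removes the $j$th term. What remains is $\prod_{j\neq k}(t_k-t_j)\,h_k^{(N)}=0$. So $h_k$ is a polynomial of degree less than $N$, and the formula for $\nu_k$ extends to $\Omega$ by continuity.
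The derivative along $\one$ alone gives $\sum_kh_k'(a(t_k))=0$.

Let $a$ be interior and $s\notin T$. Apply expansiveness to $a$ and $a+\theta(-s,1)$, divide by $\theta^\alpha$, and let $\theta\downarrow0$. This yields
\[
\alpha\sum_kh_k'(a(t_k))\,|s-t_k|^\alpha\ge-\tau(1+s^2)^{\alpha/2},
\]
which extends to all $s$ by continuity. Lemma~\ref{lem:neg} bounds $|h_k'(a(t_k))|$ by a multiple of $\tau$. Taking $a$ proportional to $\one$ gives the bound on $h_k'$. The bound on $h_k''$ follows from Markov's inequality, $\max|Q'|\le(\deg Q)^2\rho^{-1}\max|Q|$ for a polynomial $Q$ on $[-\rho,\rho]$.
\end{proof}

\subsection{Total variation on planar graphs}\label{sec:planar}

We first treat one of the $m+1$ summands of $P_Z$.

\begin{proposition}\label{prop:gadget}
Let $T\subset\R$ be finite and nonempty, and let $\delta>0$. For every small enough $\eps\ge0$, there exist a planar graph with vertex set $V$ and positive weights, an affine map $\hat x\colon\R\to\R^V$, two vertices $v,v'$ and a vector $b\in\R^V$ such that:
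\begin{enumerate}[(a)]
\item $R\circ\hat x-P_T$ is $\delta$-H\"older;
\item $\hat x_{v'}(s)-\hat x_v(s)=s$, and $\ip{b}{\hat x(s)}$ does not depend on $s$;
\item for every $t\in T$, $\hat x(t)$ is stationary for $\frac\eps2(x_{v'}-x_v)^2-\ip{b}{x}+R(x)$.
\end{enumerate}
\end{proposition}

\begin{proof}
We start from the star with edges $\{0,e_j\}$ and weights $\omega_j$, which produces $P_T$, and we take $v=0$ and $v'=\iota$. The star and the quadratic term contribute the linear form
\[
\Lambda^0(\nu)=\sum_j\omega_j\Lambda_{0e_j}(\nu)+\eps\sum_kt_k\big(\nu_k(\iota)-\nu_k(0)\big).
\]

\emph{Step 1: balancing.} We claim that, if $\rho$ is large and $\eps$ is small, there are an index $l$ and weights $w'_{aa'}\ge0$ on the generic pairs of $A^l$ such that
\begin{equation}\label{eq:balance}
\sum w'_{aa'}\|a-a'\|^\alpha\le\delta\qquad\text{and}\qquad\Lambda^0+\sum w'_{aa'}\Lambda_{aa'}=0\ \text{ on admissible fields.}
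\end{equation}
Suppose that this fails for every $l$. The forms $-\sum w'_{aa'}\Lambda_{aa'}$, with $w'$ subject to the inequality in~\eqref{eq:balance}, make up a polytope in the dual of the space of admissible fields on $A^l$. This polytope does not contain $\Lambda^0$.
By separation there is an admissible field $\nu^l$ with $\Lambda^0(\nu^l)>\delta\tau_l$, where $\tau_l$ is the least $\tau\geq0$ for which $\nu^l$ is $\tau$-expansive.

Normalize so that $\max_{k,a}|\nu^l_k(a)|=1$. Then $\tau_l<\Lambda^0(\nu^l)/\delta$ is bounded, and we may assume that $\tau_l\to\tau$. Lemma~\ref{lem:compact} gives a limit $\nu\neq0$ with $\Lambda^0(\nu)\ge\delta\tau$. By Lemma~\ref{lem:rigid}, $\nu\neq0$ forces $\tau>0$. The same lemma and Taylor's formula give
\begin{align*}
\Lambda^0(\nu)&=\sum_{j,k}\omega_j\,\psi(t_k-t_j)\,h_k(t_k-t_j)+\eps\sum_kt_kh_k(t_k)\\
&\le\alpha\sum_kh_k'(0)P_T(t_k)+C_T'\,\tau\,(\rho^{-1}+\eps),
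\end{align*}
where $C_T'$ depends only on $T$ and $\alpha$. The last sum vanishes, because $P_T$ is constant on $T$ and $\sum_kh_k'(0)=0$. We obtain a contradiction as soon as $C_T'(\rho^{-1}+\eps)<\delta$, which proves the claim.

\emph{Step 2: a graph.} Take the vertex set $A=A^l$, add the weights $w'$ to those of the star, and put $\hat x_a(s)=a(s)$. Then
\[
R(\hat x(s))-P_T(s)=\sum w'_{aa'}|a'(s)-a(s)|^\alpha,
\]
and (a) follows from the inequality in~\eqref{eq:balance}.

The form $\Lambda=\Lambda^0+\sum w'_{aa'}\Lambda_{aa'}$ vanishes on constant fields and on admissible fields. So it vanishes on every field for which $\sum_k\nu_k$ is a multiple of the function $a\mapsto a_1$. By linear algebra, there is $b\in\R^A$ with
\[
\Lambda(\nu)=\sum_ab_a\sum_k\nu_k(a)\quad\text{for all fields }\nu,\qquad\sum_ab_aa_1=0 .
\]
The second identity gives (b). Apply the first to a field whose $k$th component is $h\in\R^A$ and whose other components vanish. This gives equation~\eqref{eq:stat} at $\hat x(t_k)$ for \emph{every} $h$, hence (c).

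\emph{Step 3: planarity.} Draw each edge of positive weight as a segment in $\R^2$. Add as new vertices the intersection points of non-collinear segments, again with $\hat x_a(s)=a(s)$, and with $b_a=0$.
The vertices lying on an edge $\{a,a'\}$ of weight $w$ cut it into pieces $\theta_i(a'-a)$, with $\theta_i>0$ and $\sum_i\theta_i=1$. Give the $i$th piece the weight $w\theta_i^{1-\alpha}$, and add the weights of coinciding pieces. The resulting graph is planar. For every real $\sigma$,
\[
\sum_iw\theta_i^{1-\alpha}|\theta_i\sigma|^\alpha=w|\sigma|^\alpha,\qquad w\theta_i^{1-\alpha}\psi(\theta_i\sigma)=w\psi(\sigma).
\]
By the first identity, $R\circ\hat x$ is unchanged. By the second, the contributions of the pieces to~\eqref{eq:stat} telescope to that of the original edge. So (a), (b) and (c) still hold.
\end{proof}

\begin{theorem}\label{thm:planar}
Let $m\ge1$ and let $Z\subset\R^m$ be $r$-spherical. There is a planar graph $H$ with positive weights whose total variation realizes $(Z,r)$ for suitable $\Phi$ and $y$. The same holds, with nonnegative weights, for every graph $G$ that has $H$ as a minor. If $r=m$, then $\Phi$ can be taken injective.
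\end{theorem}

\begin{proof}
Let $\delta$ be given by Proposition~\ref{prop:crit}, and let $\eps\in(0,\delta]$ be small. Apply Proposition~\ref{prop:gadget} to each of $T_0,\dots,T_m$ with H\"older constant $\delta/(m+1)$. Use the parameter $\eps$ for $1\le j\le r$, and the parameter $0$ for the other indices.
Let $H$ be the disjoint union of these graphs, and concatenate the vectors $b$. Set
\[
\hat x(z)=\big(\hat x^{(j)}(\ip{u_j}{z})\big)_{0\le j\le m},\qquad Bx=\sqrt\eps\,\big(x_{v_j'}-x_{v_j}\big)_{1\le j\le r}.
\]
The map $\hat x$ is injective by (b), and the three hypotheses of Proposition~\ref{prop:crit} hold.

Suppose now that $H$ is a minor of $G$. There are disjoint connected sets $U_v\subset V(G)$, indexed by $v\in V(H)$, and for each edge $uv$ of $H$ an edge of $G$ between $U_u$ and $U_v$. Give that edge the weight $w_{uv}$. Give the weight $1$ to the edges inside each $U_v$, and the weight $0$ to all other edges.
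Extend $\hat x$ by the value $\hat x_v$ on $U_v$ and by $0$ elsewhere, and let $B$ and $b$ act through one chosen vertex of each $U_v$.
Hypotheses (a) and (b) are unchanged. At $\hat x(z)$, every $h\in\Ker D_J^*$ is constant on each $U_v$, so (c) is unchanged too.
\end{proof}

The case $r=0$ shows that every nonempty finite set is affinely isomorphic to a solution set when $\Phi$ may have a kernel.

\section{Dictionaries that restrict the solution set}\label{sec:limits}

The dictionaries above are highly redundant. We now show that this is unavoidable, by counting the solutions that lie in a two-dimensional affine subspace $\A$, which we call a plane.
If $\Phi$ is injective on $\dir(\A)$ and $\A$ contains two solutions, then $X\cap\A$ lies on an ellipse by Theorem~\ref{thm:sphere}. In both subsections, stationarity provides a second equation for these points.

\subsection{Non-redundant dictionaries}

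\begin{lemma}\label{lem:four}
Let $\C$ be an ellipse in a plane, and let $e$ and $g$ be affine functions on that plane, with $e$ nonconstant. At most four points of $\C$ satisfy $e\neq0$ and $\psi(e)=g$.
\end{lemma}

\begin{proof}
The curve $\Gamma=\{(s,\psi(s)):s\neq0\}$ has a strictly convex decreasing branch in the positive quadrant, and the opposite branch in the negative quadrant. A line through two points of the positive branch has negative slope and positive intercept, so the negative branch lies strictly below it. By symmetry, every line meets $\Gamma$ at most twice.

If $g$ is an affine function of $e$, then $e$ takes at most two values at the points considered, and there are at most four points. Otherwise we use $(e,g)$ as coordinates and count $\C\cap\Gamma$.

Suppose that $\C$ contains three points $p_1,p_2,p_3$ of the positive branch, in this order, and a point $p_0$ of the negative branch. Then $p_0$ is below the lines $p_1p_2$ and $p_2p_3$, while $p_3$ is above the first and $p_1$ is above the second. Hence
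\[
p_0-p_2=\beta_1(p_1-p_2)+\beta_3(p_3-p_2)\qquad\text{with }\beta_1,\beta_3<0 .
\]
So $p_2$ is interior to the triangle $p_0p_1p_3$, which is impossible for points of an ellipse. By symmetry, if $\C$ meets both branches, it meets each of them at most twice.

Finally, on a single branch, say $s>0$, the equation of $\C$ becomes
\[
c_1s^2+c_2s+c_3s^\alpha+c_4+c_5s^{\alpha-1}+c_6s^{2\alpha-2}=0,\qquad c_1,c_6>0 .
\]
The exponents decrease, and the number of sign changes in the coefficients is even, hence at most four. By Descartes' rule of signs for real exponents~\cite[Part~V]{PS}, there are at most four roots.
\end{proof}

\begin{theorem}\label{thm:six}
Let $D$ be non-redundant. If $\Ker\Phi\cap\Ker D^*=\{0\}$, then every plane contains at most six solutions. If $D$ has at least six atoms, there are an injective $\Phi$ and data $y$ such that $X$ is the vertex set of an affinely regular hexagon.
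\end{theorem}

\begin{proof}
\emph{Upper bound.} Choose $h_i$ with $\ip{d_i}{h_i}=1$ and $\ip{d_j}{h_i}=0$ for $j\neq i$. By~\eqref{eq:stat}, every solution satisfies, for each $i$,
\begin{equation}\label{eq:alt}
\ip{d_i}{x}=0\qquad\text{or}\qquad\psi(\ip{d_i}{x})=g_i(x):=\ip{y-\Phi x}{\Phi h_i}.
\end{equation}
Let $\A$ be a plane that contains two solutions, and let $L=\Ker\Phi\cap\dir(\A)$.

If $L=\{0\}$, then $X\cap\A$ lies on an ellipse. By Theorem~\ref{thm:sphere}(i), some form $\ip{d_i}{\cdot}$ is nonconstant on $\A$. The first case of~\eqref{eq:alt} accounts for at most two points, and the second for at most four by Lemma~\ref{lem:four}.

If $L\neq\{0\}$, each $g_i$ is constant on the cosets of $L$. Since $\psi$ is injective, each form $\ip{d_i}{\cdot}$ takes at most two values on the solutions in a given coset. As $D^*$ is injective on $L$, the coset contains at most $2^{\dim L}$ solutions. If $\dim L=2$, then $\A$ is a single coset. If $\dim L=1$, the line $\Phi\A$ meets the sphere of Theorem~\ref{thm:sphere} at most twice, so at most two cosets contain solutions. In both cases there are at most four solutions.

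\emph{Sharpness.} After a linear change of variables, $R(x)=\sum_{i\le p}|x_i|^\alpha$. A fidelity term $\frac12\sum_{i>6}x_i^2$ sets the coordinates beyond the sixth to zero, so we may assume that $D=\Id$ on $\R^6$. Let $c=\psi(1)-\psi(2)=\alpha(1-2^{\alpha-1})$ and
\[
F(x)=\frac c2\|x\|^2-(c+\alpha)\sum_ix_i+\sum_i|x_i|^\alpha .
\]
Every point of $\{0,1,2\}^6$ is stationary for $F$. Consider the plane
\[
\A=\{(1+z_1,1+z_2,1+z_3,1-z_1,1-z_2,1-z_3):z_1+z_2+z_3=0\}.
\]
The sum $\sum_ix_i$ is constant on $\A$. Up to a constant, $F$ equals $\chi(z_1)+\chi(z_2)+\chi(z_3)$ on $\A$, where
\[
\chi(s)=cs^2+|1+s|^\alpha+|1-s|^\alpha .
\]
The function $\chi$ is even, and strictly increasing on $[1,\infty)$. It is strictly concave on $[-1,1]$, since $\chi''\le2c-2\alpha(1-\alpha)<0$ on $(-1,1)$.

We claim that the minimizers on $\A$ are the six permutations of $z=(1,-1,0)$. Let $z$ be a minimizer. By symmetry we may assume that $z_1,z_2\ge0$, and we put $s=z_1+z_2=-z_3$. If $z_1$ or $z_2$ exceeded $1$, lowering it to $1$ would decrease the value. So $z_1,z_2\le1$. If $s>1$, the value is at least
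\[
\chi(z_1)+\chi(z_2)+c+(s+1)^\alpha+(s-1)^\alpha .
\]
This function of $(z_1,z_2)$ is concave on the triangle with vertices $(1,0)$, $(0,1)$ and $(1,1)$. It equals $2\chi(1)+\chi(0)$ at the first two vertices. It is larger at the third, because $c+3^\alpha+1>2=\chi(0)$. So $s>1$ is not optimal.
Thus $z$ lies in the hexagon cut out by $[-1,1]^3$, and by strict concavity it is one of its vertices. These are the six permutations, and they all have the same value.

At each of these points, the vanishing coordinates of $x$ fix two of the $z_j$, so~\eqref{eq:HJ} holds. Lemma~\ref{lem:slice} with $B=\sqrt c\,\Id$ completes the proof.
\end{proof}

\subsection{Graphs of bounded treewidth}

A tree decomposition of a graph assigns a set of vertices, called a bag, to each node of a tree. Each edge must lie in some bag, and the bags that contain a given vertex must form a nonempty subtree. The treewidth is the least $k$ for which there is such a decomposition with bags of size at most $k+1$. It does not increase when edges are deleted or contracted.

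\begin{lemma}\label{lem:few}
Let $\C$ be an ellipse in a plane and let $g$ be an affine function. Let $e_1,\dots,e_m$, with $1\le m\le k$, be nonconstant affine functions, no two of them proportional, and let $\beta\in\R^m\setminus\{0\}$. At most $3(k+1)^4$ points of $\C$ satisfy $e_1\cdots e_m=0$ or $\sum_i\beta_i\psi(e_i)=g$.
\end{lemma}

\begin{proof}
Remove from $\C$ one point at which no $e_i$ vanishes, and parametrize the rest rationally by $s\in\R$. With $Q_0=1+s^2$, we have $e_i=Q_i/Q_0$ and $g=Q/Q_0$. Here $\deg Q\le2$, and $Q_0,\dots,Q_m$ are pairwise non-proportional polynomials of degree exactly $2$.
On an interval free of roots of the $Q_i$, the equation says that a nontrivial linear combination of
\[
f_0=Q\,Q_0^{\alpha-2},\qquad f_i=|Q_i|^{\alpha-1}\quad(1\le i\le m)
\]
vanishes. We omit $f_0$ if $g=0$.

These functions are linearly independent on the interval. Indeed, analytic continuation around $\zeta\in\mathbb C$ multiplies $f_i$ by $\exp(2\pi\mathrm i\,\alpha\operatorname{ord}_\zeta Q_i)$. A linear relation therefore splits into relations among functions that have the same multipliers at every $\zeta$.
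The multiplier at a simple root differs from $1$ and from the multiplier at a double root. So if $Q_i$ has simple roots, no other function has the multipliers of $f_i$. The remaining functions are multiples of $|s-s_i|^{2\alpha-2}$ with distinct $s_i$. They are independent, since the continuation of each one blows up only at its own point $s_i$.

For $l<j$, the derivative $f_i^{(l)}$ is the product of $|Q_i|^{\alpha-1}Q_i^{1-j}$, or of $Q_0^{\alpha-1-j}$ if $i=0$, with a polynomial of degree at most $2j$ that does not depend on the interval. So the Wronskian of the first $j$ functions is a nonvanishing factor times a polynomial of degree at most $2j^2$. This polynomial is nonzero, because the functions are analytic and independent.
Let $S$ be the set of real roots of these polynomials and of the $Q_i$. Then
\[
|S|\le2k+2(k+1)^3<3(k+1)^3 .
\]
We use P\'olya's theorem~\cite{Po}: if the successive Wronskians of $j$ smooth functions do not vanish on an interval, then a nontrivial combination of them has at most $j-1$ zeros there.
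So each component of $\R\setminus S$ contains at most $k$ of our points. Including $S$ and the removed point, the total is at most $(k+1)(|S|+1)\le3(k+1)^4$.
\end{proof}

A vertex of small degree need not give a useful equation, as the crossings in Step 3 of Proposition~\ref{prop:gadget} show: their equations hold identically. The point of the next proof is to find a vertex with few directions that is not of this kind.

\begin{theorem}\label{thm:tw}
Let $R$ be a weighted total variation on a graph of treewidth at most $k$, and let $\Phi$ be injective. Then every plane contains at most $3(k+1)^4$ solutions.
\end{theorem}

\begin{proof}
Let $\A$ be a plane that contains two solutions, so that $X\cap\A$ lies on an ellipse. Label each vertex $v$ with the restriction $a_v$ of $x\mapsto x_v$ to $\A$.
Delete the edges of weight zero. Contract the edges whose ends have the same label, adding the weights of parallel edges. Then delete the edges whose labels differ by a nonzero constant.
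The resulting graph $G'$ has treewidth at most $k$. It has at least one edge, by Theorem~\ref{thm:sphere}(i).

Let $v$ be a vertex of $G'$. We apply~\eqref{eq:stat} with $h$ equal to the indicator vector of the set contracted to $v$. The edges deleted last contribute only constants. So there is an affine function $g_v$ on $\A$ such that
\begin{equation}\label{eq:node}
\sum_{u\sim v}w_{uv}\,\psi\big(a_v(x)-a_u(x)\big)=g_v(x)
\end{equation}
at every solution $x\in\A$ at which none of the arguments of $\psi$ vanishes.

The \emph{directions} at $v$ are the open rays spanned by the functions $a_u-a_v$, for $u\sim v$. Call $v$ \emph{terminal} if it has a direction whose opposite is not a direction at $v$.
If we follow an edge to a vertex that is not terminal, we can continue in the same direction. The labels advance strictly along a ray, so we eventually reach a terminal vertex. In particular, terminal vertices exist.
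Moreover, from a vertex $v$ we obtain one path to another terminal vertex for each direction at $v$. These paths meet only at $v$, because their other labels lie on disjoint open rays issued from $a_v$.

Root a tree decomposition of $G'$ with bags of size at most $k+1$. The \emph{top} of a vertex is the node closest to the root whose bag contains it. Choose a terminal vertex $v$ whose top is as deep as possible.
Let $S$ be the bag at this top with $v$ removed, so that $|S|\le k$. Let $U$ consist of $v$ and of all vertices whose top is a strict descendant of the top of $v$.
Every neighbor of a vertex of $U$ belongs to $U\cup S$, and $v$ is the only terminal vertex in $U$. Hence each of the paths from $v$ meets $S$, and there are at most $k$ directions at $v$.

Now group the proportional arguments in~\eqref{eq:node}, using $\psi(\theta s)=\sign(\theta)|\theta|^{\alpha-1}\psi(s)$ for $\theta\neq0$. We obtain an equation $\sum_{i\le m}\beta_i\psi(e_i)=g_v$ with $m\le k$, as in Lemma~\ref{lem:few}. The terms that come from a direction with no opposite all have the same sign, so $\beta\neq0$. The lemma gives the bound.
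\end{proof}

\subsection{Consequence for classes of graphs}

We use the theorem of Robertson and Seymour~\cite{RS}: for every planar graph $H$, all graphs of large enough treewidth have $H$ as a minor.

\begin{corollary}\label{cor:dicho}
Let $\mathcal G$ be a class of finite graphs. Consider the problems~\eqref{eq:pb} in which $\Phi$ is injective and $R$ is a weighted total variation on a graph of $\mathcal G$. The following are equivalent.
\begin{enumerate}[(i)]
\item The vertex set of every inscribed polytope is affinely isomorphic to the solution set of one of these problems.
\item These problems have arbitrarily many coplanar solutions.
\item The treewidth is unbounded on $\mathcal G$.
\end{enumerate}
\end{corollary}

\begin{proof}
Regular polygons show that (i) implies (ii). Theorem~\ref{thm:tw} shows that (ii) implies (iii). Theorem~\ref{thm:planar} and the theorem of Robertson and Seymour show that (iii) implies (i).
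\end{proof}

Square grids have unbounded treewidth, while the atoms of a weighted path are linearly independent once the zero weights are discarded. So the weighted total variation of images produces every inscribed polytope, whereas the total variation of one-dimensional signals cannot produce a heptagon.

\section{Conclusion}

For $\alpha<1$, the unique fit of convex analysis regularization is replaced by finitely many fits on a sphere. We have shown that, up to affine isomorphism, this is the only constraint on a finite solution set. Whether all such sets are available depends on the dictionary, and for graph total variation it is decided by the treewidth.

Some questions remain open. The planar graphs of Theorem~\ref{thm:planar} come from a compactness argument, which gives no bound on their size, and we do not claim that the exponent in Theorem~\ref{thm:tw} is sharp. The construction also uses both the weights and the operator $\Phi$. We do not know which inscribed polytopes occur for unweighted graphs, or for total variation with $\Phi=\Id$.

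\end{document}
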